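# Forging Top-$k$ Token Rankings Becomes Hard in the Worst Case at About Half the Model Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Finlayson et al. (2026) propose using the token rankings of a language model as a signature. They show that fitting an unembedding matrix to full rankings is $\exists\mathbb R$-hard, and they advise providers to reveal only the top $k$ tokens. We determine how far rankings can be truncated before this hardness disappears. For hidden size $d$ and $k\le d/2$, a classical construction gives one matrix that produces every top-$k$ ranking. We prove a matching lower bound: for every sufficiently large fixed $d$ and every fixed $k>d/2$, deciding whether a list of top-$k$ rankings can be fitted in width $d$ is $\exists\mathbb R$-complete. For all $d\ge6$, we prove the same when $k\ge d/2+2$, which includes the suggested setting $k=d$. Both lower bounds concern worst-case lists over a growing vocabulary.

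## 1 Introduction

A language model with an unembedding matrix $W\in\mathbb R^{v\times d}$, its *head*, can order its $v$ tokens in relatively few ways. Finlayson et al. (2026) build a forensic test on this fact: if purportedly leaked weights can reproduce the rankings returned by an API, the leaker is taken to have the real weights. The test requires that it be hard to construct such weights from the rankings alone. They prove that this is $\exists\mathbb R$-hard, where $\mathsf{NP}\subseteq\exists\mathbb R\subseteq\mathsf{PSPACE}$.

Their proof uses full rankings and $d=2$. They also show that full rankings leak parameters, and so they suggest exposing only the top $k=d$ tokens. The hardness proof does not cover this setting. Truncation removes constraints, and a forger with hundreds of dimensions might satisfy the remaining ones easily.

We locate the point at which this happens.

| Ranking length | Widths | Fitting a given list of rankings |
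|---|---|---|
| $k\le d/2$ | all $d$ | trivial (Theorem 1, classical) |
| $k\ge d/2+2$ | $d\ge6$ | $\exists\mathbb R$-complete (Theorem 2) |
| $k>d/2$ | $d\ge d_0$ | $\exists\mathbb R$-complete (Theorem 3) |

Here $d_0$ is a very large absolute constant. From that width on, revealing one more token takes forgery from trivial to as hard as it is for full rankings. For $6\le d<d_0$ we leave at most two values of $k$ undecided. At the width of Pythia 70M, $d=512$, forgery is trivial for $k\le256$ and hard for $k\ge258$.

The threshold comes from linear algebra. Any $d+2$ rows of $W$ satisfy an affine dependency, whose signs divide them into two classes. Neither class can be the set of top-ranked tokens, and the smaller has at most $\lfloor d/2\rfloor+1$ elements. Rankings of that length can therefore exclude a dependency. The difficulty is to exclude enough dependencies to encode arithmetic while leaving one head able to produce the entire list.

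## 2 Related Work

The hardness result of Finlayson et al. (2026) rests on allowable sequences (Hoffmann and Merckx, 2018). The closest result in higher dimensions is that representing a hypergraph by points and halfspaces is $\exists\mathbb R$-complete for every fixed $d\ge2$ (Tanenbaum et al., 1995; Bertschinger et al., 2023). Those reductions use rankings or hyperedges that grow with the instance. Ours have constant length, and for $d\ge d_0$ the constant is optimal.

The easy side is the neighborliness of cyclic polytopes (Gale, 1963). Wang et al. (2026) use it to show that dimension $2k$ suffices to retrieve all sets of at most $k$ items, and that it is necessary when there are more than $2k$ items. We study the complexity of fitting a given family below that dimension.

Realizing polytopes is hard in dimension four (Richter-Gebert and Ziegler, 1995), but that proof uses coplanarities, which strict rankings cannot impose. The universality theorem for neighborly polytopes (Adiprasito and Padrol, 2017, using Kortenkamp, 1997) avoids equalities, but its dimension grows with the instance. We share its idea of lifting a planar problem until dependencies are nearly balanced.

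We also borrow projective arithmetic (Mnëv, 1988; Shor, 1991), projection from auxiliary vertices (Abrahamsen et al., 2023), exponentiated ranks as coordinates (Bayer et al., 1998), and shifted slabs (Hochbaum and Maass, 1985). Lemma 4 is a metric relative of Schaefer's (2021) hardness results for drawings with bounded parameters.

## 3 Short rankings are always forgeable

Write $w_t$ for the row of $W$ belonging to token $t$. A top-$k$ ranking $(r_1,\dots,r_k)$ is *feasible* if some $h\in\mathbb R^d$ satisfies
$$\langle w_{r_1},h\rangle>\dots>\langle w_{r_k},h\rangle>\langle w_t,h\rangle\quad\text{for every other token }t.$$

**Definition 1.** For fixed $d$ and $k$, the problem $\mathrm{Forge}(d,k)$ takes a vocabulary and a list of top-$k$ rankings. It asks whether all of them are feasible for a single head of width $d$.

The conditions are polynomial inequalities, so the problem is in $\exists\mathbb R$. A proposed rational head can be checked by linear programming. A polynomial-time forger that succeeds whenever a head exists would therefore decide the problem in polynomial time.

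**Theorem 1** (classical). *If $k\le d/2$, every top-$k$ ranking is feasible for the head with rows $w_t=(t,t^2,\dots,t^d)$.*

*Proof.* Up to an additive constant, the logits can be any polynomial in $t$ of degree at most $d$. Take $g(t)-C\prod_i(t-r_i)^2$, where $g$ has degree below $k$, $g(r_i)=-i$, and $C$ is large. ∎

Distinguishing honest models is thus weaker than resisting a forger. Finlayson et al. find that fewer than 100 tokens separate Pythia 70M from an untrained head. The head in Theorem 1 passes every test of that length.

## 4 Rankings encode planar constraints

Both lower bounds use a vocabulary $V\cup B\cup\{*\}$. The *data tokens* $V$ encode the instance, there are $d-3$ *frame tokens* $B$, and $*$ is one extra token. Number the elements of $X=V\cup B$.

A family of vectors indexed by $X$ *cuts out* $S\subseteq X$ if some linear functional is negative on $S$ and positive on $X\setminus S$. Vectors in $\mathbb R^j$ are *generic* if any $j$ of them are independent. The *sign classes* of a nonzero linear dependency are its set of negative positions and its set of positive positions.

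We will specify a family $\mathcal S$ of subsets of $X$ and an integer $m\le k$. For $S\in\mathcal S$, write down $S$ in increasing order, then $*$, then $X\setminus S$ in decreasing order. Let $r_S$ be the first $k$ entries. Call a set $Y$ of tokens *listed* if $|Y|\le m$ and $Y\setminus\{*\}\in\mathcal S$.

**Lemma 1.**

1. *If some vectors in $\mathbb R^d$ cut out every $S\in\mathcal S$, then all the $r_S$ are feasible for one head of width $d$.*
2. *If all the $r_S$ are feasible for one head of width $d$, then there are generic vectors in $\mathbb R^{d+1}$, indexed by the vocabulary, for which no dependency has a listed sign class.*

*Proof.* For (1), give $*$ the zero row and multiply the $i$th vector by $\epsilon^i$. Let $h$ be the negative of the functional that cuts out $S$. The logits are positive on $S$ and negative on $X\setminus S$. For small $\epsilon$ their absolute values decrease with $i$, so the ranking is $r_S$.

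For (2), perturb the head so that the vectors $(w_t,1)$ are generic. A listed set $Y$ is a prefix of some $r_S$, so some functional is negative on $Y$ and positive elsewhere. Applied to a dependency with negative class $Y$, it would give a positive sum. The positive class is symmetric. ∎

In case (2), take the quotient by the span of $B\cup\{*\}$. This leaves generic vectors in $\mathbb R^3$ indexed by $V$.

A *split* is a pair $\{T,T'\}$ of disjoint nonempty subsets of $V$ with $|T|+|T'|=4$. It *occurs* if $T$ and $T'$ are the sign classes of a dependency in $\mathbb R^3$. For points $(x,y,1)$ in general position, a split into two pairs occurs exactly when the two segments cross. Lifting the dependency and using genericity gives:

> **(★)** If $\{T,T'\}$ occurs, some dependency in $\mathbb R^{d+1}$ has sign classes $N\supseteq T$ and $P\supseteq T'$ that partition the $d+2$ tokens of $T\cup T'\cup B\cup\{*\}$.

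We will encode the following problem by forbidding splits.

**Definition 2.** A *network* consists of nodes and comparisons. A *reciprocal node* has two registers, with values $x$ and $1/x$. A *product node* has input registers $x,y$ and an output register $(1+x)y$. A *comparison* is a strict inequality between registers of distinct nodes. Each node takes part in one to four comparisons, and both inputs of each product node take part in at least one. The network is *satisfiable* if some positive values meet all comparisons.

**Lemma 2.** *Network satisfiability is $\exists\mathbb R$-hard.*

See Appendix A for the proof. By taking disjoint copies of the network, we may assume that the vocabularies below have at least $k$ tokens.

## 5 Two extra tokens make forgery hard at every width from six

**Theorem 2.** *For fixed $d\ge6$ and $k\ge d/2+2$, $\mathrm{Forge}(d,k)$ is $\exists\mathbb R$-complete.*

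We use a planar problem whose constraints can all be handled by three convex functions.

**Lemma 3.** *From a network one can compute in polynomial time:*

- *a set $V_0$ with linear orders $<_x$ and $<_y$, divided into consecutive blocks called columns and rows, respectively;*
- *a family of "cell splits" $\{e,e'\}$, where $|e|=|e'|=2$ and $e\cup e'$ is the intersection of a row and a column.*

*The network is satisfiable if and only if $V_0$ can be placed in the plane with its coordinates in these orders and with the two segments of every cell split disjoint.*

See Appendix B for the proof.

*Proof of Theorem 2.* Add four tokens to $V_0$, each alone in its row and column. Put two at each end of $<_y$, and write $t_1<_y\dots<_yt_n$ for the enlarged set. In $<_x$, put $t_2,t_n$ first and $t_1,t_{n-1}$ last, in those orders. Let $V=V_0\cup\{o_1,o_2\}$.

**Forbidden splits.** Put $s_0=o_2$ and $s_i=t_i$ for $i\ge1$. For $0\le i<n$ and $l\notin\{i,i+1\}$, the splits of *type 2* are
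$$\big\{\{s_l,o_1\},\{s_i,s_{i+1}\}\big\}\quad\text{and}\quad\big\{\{s_l\},\{s_i,s_{i+1},o_1\}\big\}.$$
Splits of *type 1* are defined in the same way from $<_x$, with $o_1$ and $o_2$ exchanged. Cell splits have *type 3*.

**The rankings.** Let $\nu=\lfloor d/2\rfloor-2\ge1$ and $m=\lceil d/2\rceil+2$. Give one frame token type 3. Divide the others between types 1 and 2, with at least $\nu$ of each.

For $B'\subseteq B$, put $T\cup B'$ in $\mathcal S$ if, for some $j$:

- $T$ is a side of a split of type $j$, or $T$ is a single data token and $j\in\{1,2\}$; and
- $B\setminus B'$ contains a token of type $j$, or tokens of both types 1 and 2.

Since $d$ is fixed, $\mathcal S$ has polynomial size.

**A solution gives a head.** Place $V_0$ in the positive quadrant as in Lemma 3. Use the vectors $(x,y,1)$, together with $o_1=(-1,0,0)$ and $o_2=(0,-1,0)$.

Let $\phi(x)$ be convex and piecewise linear, with positive slopes and with exactly one breakpoint in each gap between columns, and no others. Define $\psi(y)$ likewise for rows. For small $\epsilon>0$, set
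$$F_1=\phi(x)+\epsilon x^2,\qquad F_2=\psi(y)+\epsilon y^2,\qquad F_3=F_1+F_2$$
on $V_0$, and let all three vanish on $o_1,o_2$. Call $T$ *$j$-good* if $F_j$ plus some linear functional is negative on $T$ and positive on $V\setminus T$.

For $i\ge1$, subtract from $F_2$ the affine function of $y$ that agrees with it at $s_i$ and $s_{i+1}$, viewed as a linear functional on $\mathbb R^3$. The result vanishes on $\{o_1,s_i,s_{i+1}\}$. It is positive at $o_2$ because the slope is positive, and at all other tokens by strict convexity. For $i=0$, subtract the constant $F_2(t_1)$ to the same effect. The three vectors are independent, so a small linear perturbation shows that every subset of them is 2-good. Thus both sides of each split of type 2 are 2-good, and so is every singleton. Type 1 is symmetric.

For a cell split, subtract from $\phi+\psi$ the affine function that agrees with it on the cell. The result vanishes on the four tokens and is positive on the rest of $V$. Add a small multiple of an affine function separating the two segments. For small enough $\epsilon$, this shows that both sides are 3-good.

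Now append one coordinate for each $b\in B$. At a data token it equals $F_j$, where $j$ is the type of $b$. Represent $b$ itself by the corresponding standard basis vector.

For $T\cup B'\in\mathcal S$, one coordinate in $B\setminus B'$, or a sum of two, supplies the required $F_j$. Give the unused frame coordinates tiny coefficients, negative exactly on $B'$. This cuts out $T\cup B'$ in $\mathbb R^d$, so Lemma 1 gives a head.

**A head gives a solution.** Take the vectors of Lemma 1(2). Suppose a forbidden split of type $j$ occurs, and take $N,P$ from (★). Fix a frame token of type $j$, and name the classes so that it lies in $P$.

If $|N|\le m$, then $N$ is listed. Otherwise $|P|\le d+1-m=\nu+1$, and there are two cases. If $P$ has at least two data tokens, it omits frame tokens of both types 1 and 2. If it has one data token, it omits a frame token of at least one of those types. In both cases $P$ is listed. Hence no forbidden split occurs.

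Choose coordinates $(x,y,z)$ on $\mathbb R^3$ with $o_1,o_2$ as the first two basis vectors. Modulo $o_1$, no $s_l$ lies inside the cone spanned by a consecutive pair $s_i,s_{i+1}$. The rays $s_0,\dots,s_n$ therefore turn in one direction, through less than a full turn. So $z$ changes sign at most once along $<_y$, and likewise along $<_x$.

Let $Z$ be the set of tokens of $V_0$ whose $z$ has the same sign as that of $t_1$. It is a prefix of $<_y$, and a prefix or suffix of $<_x$. If it is an $x$-prefix, it contains $t_n$ and hence all of $V_0$. If it is an $x$-suffix, it contains $t_{n-1}$, hence $t_2$, and again all of $V_0$.

The points $(x/z,y/z)$ therefore have the prescribed orders, after reflecting axes if necessary. No cell split occurs, so Lemma 3 shows that the network is satisfiable. ∎

## 6 The threshold is exact for sufficiently wide models

**Theorem 3.** *There is an absolute constant $d_0$ such that $\mathrm{Forge}(d,k)$ is $\exists\mathbb R$-complete for all fixed $d\ge d_0$ and $k>d/2$.*

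The previous proof used its two spare positions to choose which sign class to list. At the threshold, only the smaller class may fit in a ranking, and other tokens may prevent it from being cut out. We arrange that exactly two data tokens are responsible whenever this happens. We then exchange one of them into the dependency to reach a listed set.

This requires a planar instance whose constraints are local. All distances below use the maximum norm.

**Lemma 4.** *There is an absolute integer $D$ with the following property. From a network one can compute in polynomial time a set $V$, an injection $p:V\to\mathbb Z^2$, and a family $\mathcal F$ of splits $\{e,e'\}$ with $|e|=|e'|=2$ and $\operatorname{diam}p(e\cup e')\le D$, such that:*

1. *If the network is satisfiable, there are points $q(t)\in\mathbb R^2$, no three collinear, with $\|q(t)-p(t)\|\le D$ and with the two segments of each split in $\mathcal F$ disjoint.*
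2. *If no split in $\mathcal F$ occurs for some generic vectors in $\mathbb R^3$, the network is satisfiable.*

See Appendix C for the proof.

A *core* is a single data token or a side of a split in $\mathcal F$. A set $U\subseteq V$ is *near* a core $T$ if the convex hulls of $p(U)$ and $p(T)$ are at distance at most $2D$.

**Lemma 5.** *There are absolute integers $\Delta\ge D$ and $K$, and a list of $K$ functions $f:V\to\mathbb Z$ computable in polynomial time, with the following properties. Define the color of $t$ as $p(t)\bmod 10\Delta$.*

1. *Let $U\subseteq V\setminus T$ be near a core $T$. If $|U|=3$, or if $|U|=2$ and $\operatorname{diam}p(U)\ge\Delta$, then $\max_Uf\le\max_Tf$ for fewer than $0.45K$ of the functions.*
2. *Every ordering of a set of tokens with distinct colors is induced by one of the functions.*

See Appendix D for the proof.

*Proof of Theorem 3.* Let $m=\lfloor d/2\rfloor+1$. Divide the frame as $B=O\cup C$. The tokens $a\in O$ carry functions $f_a$ that form complete copies of the list in Lemma 5. The tokens in $C$ carry colors, with at least two for each of the $100\Delta^2$ colors. We can arrange that $|C|<200\Delta^2+K$. Taking $d_0=20(200\Delta^2+K+3)$ then gives $|O|\ge0.95d$.

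For $S\subseteq X$ and nonempty $T\subseteq V$, define
$$\operatorname{Box}_S(T)=\{t\in V: f_a(t)\le\max_Tf_a\text{ for all }a\in O\setminus S\}.$$
Call $Q$ *closed for $S$* if $\operatorname{Box}_S(Q)=Q$. Every box is closed. A closed set stays closed when $S\cap O$ shrinks.

**The rankings.** Let $|S|\le m$ and $T=S\cap V$. Put $S$ in $\mathcal S$ if either rule applies.

- **Rule A.** $T$ is a core, and $U=\operatorname{Box}_S(T)\setminus T$ satisfies at least one of the following: $|T\cup U|\le3$; $U$ is not near $T$; $\{T,U\}\in\mathcal F$.
- **Rule B.** $T$ lies in a set $Q$ of four data tokens that has distinct colors and is closed for $S$. Moreover, some $t\in Q$ and some $c\in C$ of the same color are both in $S$ or both outside $S$.

There are polynomially many candidate sets, and both rules can be checked in polynomial time.

**A solution gives a head.** Take $q$ from Lemma 4 and a large number $M$. Represent $t\in V$ by
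$$\Big(q(t),\ 1,\ \big(M^{f_a(t)}\big)_{a\in O},\ \big(\mathbf 1[t\text{ has the color of }c]\big)_{c\in C}\Big)\in\mathbb R^d.$$
Represent each frame token by the basis vector of its coordinate.

Fix $S\in\mathcal S$. We first find a closed set $Q\supseteq T$ and a functional $g$ with the required signs on $Q\cup C$. This functional will not use the $O$-coordinates and will not depend on $M$.

Under Rule A, take $Q=T\cup U$. Each of the three alternatives makes the convex hulls of $q(T)$ and $q(U)$ disjoint, so an affine function of $q$ gives the required signs on $Q$.

Under Rule B, an affine function of $q$ gives the required signs on the three tokens of $Q\setminus\{t\}$. A large coefficient on coordinate $c$ then sets the signs of both $t$ and $c$ without affecting those three.

In either case, give the remaining $C$-coordinates tiny coefficients of the required signs. Now add to $g$ the functional
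$$w\longmapsto\sum_{a\in O\setminus S}M^{-1/2-\max_Qf_a}\,w_a.$$
This is at most $|O|M^{-1/2}$ on $Q$. It is at least $M^{1/2}$ on $V\setminus Q$, because $Q$ is closed. For large $M$, the sum has the required signs everywhere except on $S\cap O$, where it vanishes. Tiny negative coefficients on those coordinates complete the functional. One $M$ works for all $S$, so Lemma 1 gives a head.

**When Rule A fails.** Suppose $|S|\le m$ and $T=S\cap V$ is a core, but Rule A fails. Then $U$ is near $T$ and $|T\cup U|\ge4$. Also,
$$|O\setminus S|\ge|O|-d/2>0.45|O|.$$
If $|U|\ge3$, Carathéodory's theorem gives a three-element subset of $U$ near $T$. It lies in the box, contrary to Lemma 5(1). So $|U|\le2$, and the same lemma bounds the diameter. We obtain
$$|T|=|U|=2,\qquad \{T,U\}\notin\mathcal F,\qquad \operatorname{diam}p(T\cup U)\le\Delta+3D.\tag{1}$$

**A head gives a solution.** Take the vectors of Lemma 1(2). By Lemma 4, it suffices to show that no split $\{e,e'\}\in\mathcal F$ occurs. Suppose one does. Let $\lambda$ be the dependency from (★), with negative class $N\supseteq e$ and positive class $P\supseteq e'$. We may assume $|N|\le|P|$, so $|N|\le m$.

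Since $N$ is not listed, $S=N\setminus\{*\}$ fails both rules. By (1), $Q=\operatorname{Box}_S(e)$ equals $e\cup U$ for a pair $U\ne e'$, and its four colors are distinct. Choose $z\in U\setminus e'$. Then $z\notin N\cup P$.

Because Rule B fails, every token of $C$ with the color of $z$ belongs to $S$. There are at least two such tokens. Rule B, applied to the same $Q$, now gives two facts:

- $(N\setminus\{b\})\cup\{z\}$ is listed for every $b\in N$.
- $N\cup\{z\}$ is listed if $|N|<m$.

Choose a dependency $\mu$ supported in $N\cup P\cup\{z\}$ with $\mu_z=-1$. By subtracting a multiple of $\lambda$, make $\mu$ positive somewhere on $N$. For small $\tau>0$, the negative class of $\lambda+\tau\mu$ is $N\cup\{z\}$. Hence $|N|=m$, and so $|P|=d+2-m\le m+1$.

Increase $\tau$ until a coefficient first vanishes, say at $b$. Only one vanishes, since every dependency involves at least $d+2$ tokens. If $b\in N$, the new negative class is listed, which is impossible. So $b\in P$, and the new positive class $P\setminus\{b\}$ has at most $m$ elements and is not listed.

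Thus $S'=P\setminus\{b,*\}$ fails Rule A, although its data tokens form a core. By (1), that core is $e'$, and $\operatorname{Box}_{S'}(e')=e'\cup U'$ for a pair $U'\ne e$. Choose $z'\in U'\setminus e$, possibly equal to $z$.

The set $e\cup e'\cup\{z,z'\}$ has diameter at most $2\Delta+7D<10\Delta$ under $p$, so its colors are distinct. By Lemma 5(2), some $f_a$ puts both $z$ and $z'$ above all of $e\cup e'$. Since $z\in\operatorname{Box}_S(e)$, we must have $a\in S$. Since $z'\in\operatorname{Box}_{S'}(e')$, we must have $a\in S'$. But $S$ and $S'$ are disjoint, a contradiction. ∎

The same bounds hold if the API returns its tokens without ordering them.

**Corollary 1.** *For $d$ and $k$ as in Theorem 2 or Theorem 3, it is $\exists\mathbb R$-complete to decide whether a hypergraph with hyperedges of size at most $k$ can be represented by points and halfspaces in $\mathbb R^d$.*

*Proof.* Membership is immediate. For hardness, use the listed sets as hyperedges. The head from Lemma 1(1) separates each from the remaining tokens, and the proof of Lemma 1(2) uses only this separation. ∎

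## 7 Conclusion

For sufficiently wide models, the hardness of forging rankings survives truncation to $\lfloor d/2\rfloor+1$ tokens and no further. For every $d\ge6$, it survives truncation to $\lceil d/2\rceil+2$ tokens.

We have not settled $d/2<k<d/2+2$ when $6\le d<d_0$, or $k>d/2$ when $d\le5$. Our $d_0$ far exceeds practical widths, so Theorem 2 is the result that applies to those. Like the hardness result of Finlayson et al., ours are worst-case statements about fitting every supplied ranking. They do not establish security for trained models or randomly sampled rankings.

## A Network satisfiability is hard

*Proof of Lemma 2.* Deciding whether a system of strict polynomial inequalities with integer coefficients has a real solution is $\exists\mathbb R$-complete (Schaefer and Štefankovič, 2017).

Write each variable, and then each subexpression, as a difference of two positive quantities. Each inequality takes the form $g<g'$, where both sides are computed from positive variables and $1$ by a polynomial-size circuit of sums and products.

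The gates $\iota(x)=1/x$ and $\gamma(x,y)=(1+x)y$ suffice for this circuit, since
$$xy=\gamma\big(x,\iota(\gamma(\iota(x),\iota(y)))\big),\qquad 1=x\cdot\iota(x),\qquad x+y=\gamma(x\cdot\iota(y),y).$$
Delete unused values. Insert double reciprocals so that each value is used at most twice and the two sides of each inequality come from distinct gates.

Give each gate a lower node and an upper node. Give each variable a reciprocal node, whose first register serves as both its lower and its upper output. Impose these comparisons:

- Each input of a lower $\gamma$-node is below the lower output of its source.
- The input of a lower $\iota$-node is above the upper output of its source.
- Upper nodes follow the same rules, with "lower" and "upper" exchanged and "below" and "above" exchanged.
- For each inequality $g<g'$, the upper output of $g$ is below the lower output of $g'$.

In a satisfying assignment, induction shows that the true value of each gate lies between its lower and upper outputs. So the inequalities hold. Conversely, given a solution of the inequalities, choose every input sufficiently close to its source, on the required side. The final comparisons hold by continuity. ∎

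## B Two orders and cell splits encode a network

*Proof of Lemma 3.* For a strictly monotone triple $u$ of numbers, let $\rho(u)=(u_2-u_1)/(u_3-u_2)$. Write $u\prec u'$ if the sequence
$$u_1',\ u_1,\ u_2,\ u_2',\ u_3',\ u_3$$
is strictly monotone. This implies $\rho(u)<\rho(u')$.

**Nodes.** Give each node its own row and column. A reciprocal node has three tokens, at heights $y_1<y_2<y_3$, and its registers are $(y_1,y_2,y_3)$ and $(y_3,y_2,y_1)$. A product node has four tokens, at heights $y_1<\dots<y_4$, and its registers are $(y_1,y_2,y_3)$, $(y_2,y_3,y_4)$ and $(y_1,y_3,y_4)$. The values of $\rho$ satisfy the node relations, and all positive inputs are attainable.

**Comparisons.** Give each comparison $R<R'$ a new column. It contains a triple $\alpha$ of tokens in the row of $R$ and a triple $\alpha'$ in the row of $R'$. Choose the orders so that
$$R\prec y(\alpha),\qquad x(\alpha)\prec x(\alpha'),\qquad y(\alpha')\prec R',$$
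with $x(\alpha)$ and $x(\alpha')$ increasing. Within a row, cluster the new tokens around the corresponding node tokens, on the sides that $\prec$ requires. Break remaining ties arbitrarily.

It remains to enforce
$$\rho(y(\alpha))<\rho(x(\alpha))\quad\text{and}\quad\rho(x(\alpha'))<\rho(y(\alpha')).\tag{2}$$
Write $\alpha=(a,b,c)$, and normalize each axis affinely so that $a=(0,0)$ and $c=(1,1)$. The first inequality says that $b\in(0,1)^2$ lies below the diagonal.

Add a token $b^*$ to the same row and column, at the ends that force $x>1$ and $y<0$. The segment $bb^*$ misses $ac$ exactly when $b$ is below the diagonal. Make $\{\{a,c\},\{b,b^*\}\}$ a cell split. For $\alpha'$, do the same with $x<0$ and $y>1$.

Every valid placement now has $\rho(R)<\rho(R')$. Conversely, given a satisfying assignment, choose $x(\alpha)\prec x(\alpha')$ with both ratios strictly between $\rho(R)$ and $\rho(R')$. Sufficiently tight clusters in the rows then give (2). ∎

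## C Local splits encode a network

*Proof of Lemma 4.* Write $[a,b,c]$ for a determinant in $\mathbb R^3$. Each gadget below adds boundedly many fresh tokens and forbidden splits. We check two properties for each. It forces a condition on generic vectors for which no forbidden split occurs. It can also be drawn within bounded distance of any bounded planar configuration that meets the condition.

**Crossing.** To force the split $\{\{a,c\},\{b,e\}\}$ to occur, take the complete graph on $a,b,c,e$. Add a path $a'b'c'e'$ and the edges $aa',bb',cc',ee'$. Forbid the split formed by every two vertex-disjoint edges, except $ac$ and $be$.

The graph has a $K_5$ minor, so its drawing by short arcs on the sphere has a crossing. By genericity, adjacent edges do not cross, so $ac$ crosses $be$. In the plane, draw the gadget by dilating the four points by a factor of two about their crossing.

**Same side.** To force $[a,b,c]$ and $[a,b,c']$ to have equal signs, add a token $f$ and make $bf$ cross both $ac$ and $ac'$. Both determinants then have the sign of $[a,b,f]$. In the plane, put $f$ close to $2a-b$, on the side of the line $ab$ that contains $c$ and $c'$.

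**Opposite sides.** To force opposite signs, add a segment $gg'$ that crosses $ab$. Put $c$ on the same side as $g$, and $c'$ on the same side as $g'$. In the plane, any short segment across $ab$ will do.

**Order along a segment.** Let $\ell_1,\dots,\ell_8$ be lines, each specified by two tokens. Add tokens $u,w$ on opposite sides of every line. Then $\ell_i$ contains $u+\tau_iw$ for a unique $\tau_i>0$.

For each $i<8$, add a segment crossing $uw$ whose endpoints are both on the $w$-side of $\ell_i$ and on the $u$-side of $\ell_{i+1}$. The crossing point has a parameter above $\tau_i$ and below $\tau_{i+1}$. This forces $\tau_1<\dots<\tau_8$. In the plane, use short segments between consecutive intersections.

**Registers.** A register consists of a center $o$ and four lines $\ell_i=or_i$. With $[ij]=[o,r_i,r_j]$, its value is the cross-ratio
$$\operatorname{val}(1,2,3,4)=\frac{[12][34]}{[23][14]}.$$
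A reciprocal node uses the registers $(1,2,3,4)$ and $(2,3,4,1)$ on four lines with a common center. A product node uses five such lines, with registers $(1,2,3,5)$, $(2,3,4,5)$ and $(1,3,4,5)$. The identity $[13][25]=[12][35]+[15][23]$ gives the product relation.

All positive inputs are attainable in the plane. If the last line of a node is horizontal, the inputs are ratios of consecutive gaps that the other lines cut on a parallel line.

**Links.** For two registers, write $R\prec R'$ when their lines meet some segment in the order
$$\ell_1',\ \ell_1,\ \ell_2,\ \ell_2',\ \ell_3',\ \ell_3,\ \ell_4,\ \ell_4'.$$
The order gadget enforces this. In terms of the intersection parameters, the value of a register is
$$\frac{(\tau_2-\tau_1)(\tau_4-\tau_3)}{(\tau_3-\tau_2)(\tau_4-\tau_1)}.$$
This is positive, decreases in $\tau_1,\tau_3$, and increases in $\tau_2,\tau_4$. Hence $R\prec R'$ forces $0<\operatorname{val}R<\operatorname{val}R'$.

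**Steps.** A *step* is a chain $R\prec R_1\prec R_2\prec R_3\prec R'$ with three fresh registers. We claim that a step can be drawn within bounded distance whenever $0<\operatorname{val}R<\operatorname{val}R'$ and the two centers are at distance at most one.

A register of positive value has arbitrarily short transversals near its center that meet its lines in order, with the second point midway between the first and fourth. To construct one, choose directions $v_1,v_4$ along $\ell_1,\ell_4$ whose sum lies along $\ell_2$, and join $o+\epsilon v_1$ to $o+\epsilon v_4$. Positivity of the value puts the third point between the second and fourth.

On such a transversal for $R'$, move the four points to obtain a register $R_3\prec R'$ with the same center. Every value in $(0,\operatorname{val}R')$ is attainable, because the value tends to zero as the first two points approach each other. Choose $\operatorname{val}R_3=\operatorname{val}R$.

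Take midpoint transversals $a_1,\dots,a_4$ for $R$ and $b_1,\dots,b_4$ for $R_3$. Scale them about their centers so that $b_4$ is off the first transversal line and $a_1$ is off the second.

Projection from $2b_4-a_4$ maps the segment $a_1a_4$ onto $a_1b_4$. Projection from $2b_1-a_1$ maps $b_1b_4$ onto the same segment. Both send the midpoint to $(a_1+2b_4)/3$. The images of $a_3$ and $b_3$ therefore agree, since the cross-ratios are equal.

Let $R_1$ and $R_2$ consist of these two families of projecting lines. Consecutive registers among $R,R_1,R_2,R_3$ now meet a common transversal in the same four points. Rotate the lines of $R_3$ slightly so that $R_2\prec R_3\prec R'$. Rotate those of $R_2$ by still less to get $R_1\prec R_2$, and then those of $R_1$ to get $R\prec R_1$. This proves the claim.

**Layout.** Put node $i$ at $(i,i)$. Route a comparison from node $i$ to node $j$ along lattice row $i$ and then lattice column $j$. At most eight routes pass through any lattice point. Give each route a fresh register at each interior point, and join consecutive registers by steps, from the smaller end to the larger.

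If no forbidden split occurs, all compared registers are positive and all comparisons hold. This proves (2).

Given a satisfying assignment, choose increasing values along each route and draw the steps. Disjointness of segments is an open condition, so a small perturbation puts the points in general position.

Assign each token to the lattice point of its register or step. Each lattice point receives boundedly many tokens, and they are drawn within bounded distance of it. Dilate by a large constant, and let $p$ send these tokens to distinct lattice points nearby. This gives (1) and the diameter bound for an absolute $D$. ∎

## D A constant number of orders isolates every core

*Proof of Lemma 5.* Set
$$J=1000,\qquad L=3000(J+1)D,\qquad \Delta=3JL,\qquad \Gamma=10\Delta.$$
Let $u_0=0$ and $u_j=(1,j)$ for $1\le j\le J$. The list contains one function
$$f(t)=\Gamma^2\sigma\left\lfloor\frac{\langle u_j,p(t)\rangle+s}{L}\right\rfloor+\pi(\text{color of }t)$$
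for every $j\in\{0,\dots,J\}$, shift $s\in\{0,\dots,L-1\}$, sign $\sigma=\pm1$, and bijection $\pi$ from the colors to $\{0,\dots,\Gamma^2-1\}$. Each function orders tokens by slab and then by color. Those with $j=0$ give (2).

For (1), choose $f$ uniformly. Take a point $\zeta$ in the convex hull of $p(U)$ within $2D$ of the convex hull of $p(T)$. Call $(j,s)$ *bad* in any of these cases:

- $j=0$;
- two tokens of $T\cup U$ at distance at least $\Delta$ lie in the same slab;
- $p(T)\cup\{\zeta\}$ is not contained in one slab.

If $|\alpha+j\beta|<L$ for two values of $j\in\{1,\dots,J\}$, then $|\beta|<2L$ and $|\alpha|<\Delta$. Each of the at most ten pairs of tokens can therefore cause the second case for at most one $j\ge1$. The third case affects at most $3D(J+1)$ shifts for each $j$. So $(j,s)$ is bad with probability below $0.012$.

Fix $(j,s)$ that is not bad. Tokens of $T\cup U$ in the same slab then have distinct colors.

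Suppose all of $U$ lies in the slab of $T$. Then $|U|=3$, and $\max_Uf\le\max_Tf$ with probability $|T|/(|T|+3)\le2/5$.

Otherwise, one value of $\sigma$ puts a token of $U$ in a higher slab than $T$, and the inequality fails. For the other value, $U$ still has a token in the same or a higher slab, because its convex hull contains $\zeta$. That token exceeds all of $T$ with probability at least $1/3$. Averaging over $\sigma$, the inequality holds with probability at most $1/3$.

The total probability is at most $0.4+0.012<0.45$. ∎
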